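# Associative Memory Under Continual Learning: Exact Recall of the Last $(1-o(1))n$ Patterns with a Local Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield network that learns from an ongoing stream must forget old patterns to make room for new ones. Local one-shot rules that do so, called palimpsest rules, have been studied since 1986. Their reported capacities on $n$ neurons range from about $0.05n$ to $0.25n$, allow errors in recall, and rest on replica calculations or simulation. We prove two results: (1) a fixed local rule, with one weight per synapse and one field evaluation per pattern, keeps the last $(1-o(1))n$ random patterns as *exact* attractors on streams of length $\exp(n^{o(1)})$; (2) with two field evaluations, the same holds from a blank start on streams of any length. Both rules correct $n/(\ln\ln n)^6$ adversarial errors. They asymptotically match the capacity of the offline pseudo-inverse rule, and they are within a factor of two of the limit for arbitrary weights.

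## 1 Introduction

Classical capacity theory treats the list of memories as finite, but a learning system keeps receiving new ones. The simplest example of the resulting difficulty is the Hebb rule (Hopfield, 1982). After random patterns $\xi_1,\dots,\xi_t\in\{\pm1\}^n$, its couplings are
$$J_{ij}=\frac1n\sum_{s\le t}\xi_{s,i}\,\xi_{s,j},\qquad i\ne j .$$
A stored bit receives a signal of size $1$ and crosstalk of variance about $t/n$. Exact recall ends when $t$ is of order $n/\ln n$ (McEliece et al., 1987). Near $t=0.14n$, approximate recall is predicted to fail too, even for the newest pattern (Amit et al., 1985).

Palimpsest rules avoid this collapse by decaying or clipping the weights (Nadal et al., 1986; Mézard et al., 1986; Parisi, 1986). They recall roughly the last $0.05n$ patterns, each with some wrong bits. The pseudo-inverse rule, in contrast, stores nearly $n$ patterns exactly, but it is nonlocal and fails once the stream is longer than $n$.

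Storkey (1997) asked whether capacity can be raised while learning stays local, incremental and immediate. His forgetful rule reached about $0.25n$ in simulations (Storkey, 1998). To our knowledge, it has remained open whether such a palimpsest can approach capacity $n$, or recall any linear number of patterns exactly.

> **We answer both questions affirmatively: a local one-shot palimpsest can recall the last $(1-o(1))n$ patterns without a single wrong bit.**

**The rule.** Write $M_{ij}=-J_{ij}$ for $i\ne j$, and let neuron $i$ hold one number $M_{ii}$. When a pattern $\xi$ arrives, the neuron computes an error and a gain from its own field:
$$e_i=M_{ii}\xi_i-\sum_{j\ne i}J_{ij}\xi_j,\qquad d_i=\exp\Big(\frac{\lambda/2-\kappa(M_{ii}-1)}{n}\Big).$$
Every entry is then updated by
$$M_{ij}\leftarrow d_id_j\Big(M_{ij}-\frac{\eta}{n}e_ie_j\Big).\tag{1}$$
The parameters $\lambda,\eta,\kappa$ do not change with time. The rule uses no clock, replay, global signal or hidden synaptic variable.

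**Summary of Results: Capacity and Error Correction.** For any forgetting rate with $\ln\ln n\ll\lambda\ll\ln n$, the network recalls the last
$$m=\Big\lfloor n\Big(1-\frac{4\ln\ln n}{\lambda}\Big)\Big\rfloor\tag{2}$$
patterns from any cue with at most $n/\lambda^3$ wrong bits. The figures in the abstract use $\lambda=(\ln\ln n)^2$.

| Palimpsest rule | Recent patterns recalled | Recall | Evidence |
|---|---|---|---|
| Hebbian, decayed or clipped | about $0.05n$ | approximate | replicas, simulation |
| Storkey (1998) | about $0.25n$ | approximate | simulation |
| Rule (1) | $(1-o(1))n$ | exact | Theorem 3 |

Section 2 fixes the model. Sections 3 and 4 state the two results, and Section 5 discusses their scope. The appendices contain the full proofs.

### 1.1 Related Work

**Exact storage of a fixed list.** The pseudo-inverse rule was studied by Personnaz et al. (1986) and Kanter and Sompolinsky (1987). Local rules reach linear capacity if they may revisit the patterns many times (Diederich and Opper, 1987; Alemi et al., 2015). Storkey (1997) estimated $n/\sqrt{2\ln n}$ for his one-shot rule without forgetting. No zero-diagonal couplings store more than $(2+o(1))n$ random patterns (Cover, 1965).

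**Learning with forgetting.** The closest work is Storkey (1998). Saglietti et al. (2018) observe an extensive one-shot palimpsest capacity numerically. Benna and Fusi (2016) lengthen memory lifetimes by giving each synapse several hidden variables.

**Origins of the ingredients.** Updates proportional to $e_ie_j$ occur in Greville's (1960) recursion and in recursive least squares, where they are divided by a global quantity. The novelty filter of Kohonen and Oja (1976) is a close relative. The gains $d_i$ are a form of synaptic scaling (Turrigiano et al., 1998). Our contribution is to prove that such scaling can replace the global normalization, stably and with enough precision for exact recall.

## 2 Background and Problem Setup

The patterns $\xi_t$ are independent and uniform on $\{\pm1\}^n$, and $u_t=\xi_t/\sqrt n$. Retrieval uses synchronous dynamics without self-couplings,
$$x_i\leftarrow\operatorname{sgn}\Big(\sum_{j\ne i}J_{ij}x_j\Big),$$
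with ties broken arbitrarily.

**Definition 1 (Recall).** The network *recalls $\xi$ with radius $\ell$* if, from every state within Hamming distance $\ell$ of $\xi$, one step leaves at most a quarter as many wrong bits. In particular, $\xi$ is a fixed point and is reached in $O(\ln n)$ steps.

### 2.1 Background: Local One-Shot Rules

**Definition 2 (Local one-shot rule).** Each synapse holds one real number, and each neuron holds $O(1)$ of them. When $\xi$ arrives, neuron $i$ observes only $\xi_i$ and its field $\sum_{j\ne i}J_{ij}\xi_j$. A synapse is updated from its own value and the values at its two neurons. The pattern is discarded after a fixed number of field evaluations, and the same update is used at all times.

### 2.2 Background: Exponentially Weighted Least Squares

Throughout, $\lambda/\ln\ln n\to\infty$ and $\lambda=o(\ln n)$. Set
$$\eta=1-e^{-\lambda},\quad a=e^\lambda-1=\frac{\eta}{1-\eta},\quad \kappa=a\lambda,\quad \gamma=e^{-\lambda/n},\quad w_k=a\gamma^k .$$
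Draw auxiliary random patterns $\xi_s$ for $-n^2<s\le0$, and define
$$C_t=\sum_{-n^2<s\le t}w_{t-s+1}u_su_s^\top,\qquad R_t=C_t^{-1}.$$
Thus $C_t=\gamma(C_{t-1}+au_tu_t^\top)$. If $C_t$ is singular, put $R_t=I$. We call $R_t$ the *target memory*. The matrix $R_0$ is independent of the stream and serves as a random initialization.

### 2.3 The Technical Challenge

Updating $R_t$ exactly requires the global number $u_t^\top R_{t-1}u_t$. Rule (1) acts as though this number were $1$, and relies on the gains to keep it there. This raises two difficulties.

1. **Stability over long times.** The $n$ gains interact through the weights, with delays of order $n$. A Gronwall bound grows exponentially in $t/n$ and cannot cover a long stream.
2. **Accuracy in every coordinate.** The gains introduce an error of order $n^{-1/2}$ in operator norm. Since $\|\xi\|_2=\sqrt n$, an error of that size could flip a bit.

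### 2.4 Notation

Fix a horizon $T$ with $\ln T=n^{o(1)}$. The letter $c$ denotes positive constants, and $n$ is always sufficiently large.

- An event is *overwhelming* if its probability is at least $1-\exp(-n^c)$.
- We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\varepsilon Y$ is overwhelming for every $\varepsilon>0$, uniformly in all indices. This is a variant of the notation of Erdős et al. (2013).
- There are $\exp(n^{o(1)})$ choices of indices, so such bounds hold for all of them at once. Powers of $a,\kappa,\lambda$ are $n^{o(1)}$ and are absorbed by $\prec$.
- Matrix errors are in the operator norm $\|\cdot\|$. For vectors, $\bar v$ is the mean entry and $\|v\|_{\rm rms}=\|v\|_2/\sqrt n$.

## 3 Main Result I: Exact Recall with One Field Evaluation

### 3.1 Main Theorem

**Theorem 3 (Palimpsest capacity).** Run rule (1) from $M_0=R_0$. For every $1\le t\le T$, with probability at least $1-e^{-c\ln^2n}$, the network $M_t$ recalls each of the last $\min(t,m)$ patterns with radius $n/\lambda^3$.

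By a union bound, the conclusion holds simultaneously over any polynomial number of times. Theorem 3 follows immediately from the next two statements.

### 3.2 Recall Near the Target Memory

**Theorem 4 (Robust recall).** For every $0\le t\le T$, the following holds with probability at least $1-e^{-c\ln^2n}$. If $t-m<\mu\le t$ and $M$ is any symmetric matrix with
$$\|M-R_t\|\le\tfrac1{100},\qquad \|(M-R_t)\xi_\mu\|_\infty\le\tfrac14,$$
then $M$ recalls $\xi_\mu$ with radius $n/\lambda^3$.

*Proof sketch (full proof in Appendix B).* The last $m$ patterns have weight at least $\frac12\ln^4n$ in $C_t$, so $R_t$ nearly annihilates them. Small principal blocks of $R_t$ are close to the identity, which makes errors contract.

### 3.3 Tracking the Target Memory

**Theorem 5 (Tracking).** Run rule (1) from $M_0=R_0$. Uniformly in $1\le\mu\le t\le T$,
$$\|M_t-R_t\|\prec n^{-1/2},\qquad \|(M_t-R_t)\xi_\mu\|_\infty\prec n^{-1/200}.$$

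*Proof sketch (full proof in Appendices C and D).* To first order, the deviations $M_{ii}-1$ obey a linear equation with memory. Concentration reduces its random coefficients to two deterministic kernels. One governs the mean deviation, and the other governs differences between neurons. Both kernels decrease, so a generating-function argument bounds the solution independently of $t$. Resampling $\xi_\mu$ then shows that the error is nearly independent of that pattern, which gives the second estimate.

**Why $\kappa=a\lambda$.** With $p=w_k/(1+w_k)$, the kernel for the mean deviation at delay $k$ is
$$\eta^{-1}\big[\,2\kappa p+a\lambda\,p(1-p)\,\big].$$
The second term comes from omitting the global normalization, and it peaks at a delay of about $n$. Our choice of $\kappa$ makes the sum monotone in $p$.

## 4 Main Result II: Unlimited Streams with Two Field Evaluations

A second field evaluation removes both the horizon and the random initialization. Given $e=M\xi$, first set $M^\circ=M-ee^\top/n$. The new errors are
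$$e^\circ=M^\circ\xi=(1-q)e,\qquad q=\xi^\top M\xi/n .$$
Every neuron with $e_i\ne0$ can therefore read off the global number $q=1-e_i^\circ/e_i$. Finish with
$$M_{ij}\leftarrow\gamma^{-1}\Big[M^\circ_{ij}+\Big(1-\frac{a}{1+aq}\Big)\frac{e_ie_j}{n}\Big].\tag{3}$$
A synapse with $e_ie_j=0$ does not need $q$, so this rule satisfies Definition 2.

**Theorem 6 (Unlimited streams).** Run rule (3) from $M_0=I$, that is, from $J=0$. For every $t\ge n^2$, with probability at least $1-e^{-c\ln^2n}$, the network recalls each of the last $m$ patterns with radius $n/\lambda^3$.

*Proof.* By Sherman–Morrison, $M_t^{-1}=\gamma(M_{t-1}^{-1}+au_tu_t^\top)$. The contribution of the last $n^2$ patterns is a time-shifted copy of $C_0$. The remainder is positive semidefinite, with norm at most $\gamma^{n^2}(1+a/(1-\gamma))\le e^{-n}$. By Lemma 7 below, $M_t$ is within $O(\lambda^4e^{-n})$ of the shifted copy of $R_0$, with overwhelming probability. Apply Theorem 4 at time $0$. ∎

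## 5 Discussion

### 5.1 Summary of Contributions

For random patterns, locality, one-shot learning and continual forgetting together cost only $o(n)$ patterns relative to the pseudo-inverse rule. By Cover's bound, the best exact palimpsest capacity is therefore $\Theta(n)$.

### 5.2 Limitations

1. **Initialization and horizon.** Theorem 3 starts from the steady-state matrix $R_0$ and covers $\exp(n^{o(1)})$ steps. We remove these restrictions only for rule (3).
2. **Asymptotics.** The correction in (2) vanishes slowly, and we report no experiments.
3. **Model.** Patterns are independent and unbiased, and weights are real numbers.

### 5.3 Open Problems

1. Does rule (1) reach its steady state from a blank start?
2. Can the radius of recall be made linear in $n$?
3. Can a local one-shot palimpsest recall more than $n$ patterns exactly?

## Appendix A: Estimates for the Target Memory

### A.1 Standard inequalities

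Besides Hoeffding's inequality, we use three published results.

- **(HW)** If $z$ has independent, centered, unit-variance, uniformly subgaussian entries, then
$$\Pr(|z^\top Az-\operatorname{tr}A|>\theta)\le2\exp\big(-c\min\{\theta^2/\|A\|_F^2,\ \theta/\|A\|\}\big)$$
(Rudelson and Vershynin, 2013).
- **(SV)** An $N\times k$ matrix of independent random signs, with $N\ge k$, has norm $O(\sqrt N)$ and smallest singular value at least $c(\sqrt N-\sqrt{k-1})$, except with probability $2^{-(N-k+1)}+O(e^{-cN})$ (Rudelson and Vershynin, 2009).
- **(T)** A convex $L$-Lipschitz function of independent signs differs from its median by more than $\theta$ with probability at most $4e^{-c\theta^2/L^2}$ (Talagrand, 1995).

### A.2 Entries and traces

Let $R_t^{(r)}$ be the inverse of $C_t$ with pattern $r$ removed. With $w=w_{t-r+1}$, Sherman–Morrison gives
$$R_t=R_t^{(r)}-\frac{w\,R_t^{(r)}u_ru_r^\top R_t^{(r)}}{1+w\,u_r^\top R_t^{(r)}u_r},\qquad R_tu_r=\frac{R_t^{(r)}u_r}{1+w\,u_r^\top R_t^{(r)}u_r}.\tag{4}$$
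For $0\le s\le t\le T$ and $k=t-s$, put
$$Y=\gamma^kC_sR_t,\qquad p_k=\frac{w_k}{1+w_k},\qquad\alpha_k=\frac{\ln(1+w_k)}{\lambda},\qquad\beta_k=\frac{p_k}{\eta}.$$

**Lemma 7.** With overwhelming probability, $\|C_t\|=O(a)$ and $\|R_t\|\le\|R_t^{(r)}\|=O(\lambda^2)$. Moreover, up to errors $O_\prec(n^{-1/2})$,
$$(R_t)_{ij}=\mathbf 1\{i=j\},\qquad u_r^\top R_t^{(r)}u_r=1,\qquad \|R_tu_r\|_2^2=\frac{\lambda/\eta}{(1+w_{t-r+1})^2},$$
$$Y_{ii}=\alpha_k,\qquad \tfrac1n\operatorname{tr}(R_tY)=\beta_k .$$

*Proof.* Write $R=R_t$.

**Step 1: Norms.** By (SV), each block of $n$ consecutive patterns has $\|\sum u_ru_r^\top\|=O(1)$. The weights fall by a factor $e^{-\lambda}$ per block, so $\|C_t\|=O(a)$.

The last $n+\lceil n/\lambda\rceil+1$ patterns have weights at least $c$. After deleting any one of them, (SV) gives $\sum u_ru_r^\top\succeq c\lambda^{-2}I$ for the rest. This bounds $R^{(r)}$, and $R\preceq R^{(r)}$.

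**Step 2: Removing neurons.** Let $U$ have columns $u_r$, let $W$ be the diagonal matrix of their weights, and let $V=UW^{1/2}$. Then $C_t=VV^\top$ and $\gamma^kC_s=VPV^\top$, where $P$ is the coordinate projector onto the columns $r\le s$.

For $S\subseteq[n]$, let $\Pi^S$ project onto the orthogonal complement of the rows $V_j$, $j\notin S$. Put $K^S=W^{1/2}\Pi^SW^{1/2}$ and $K=K^\emptyset$. Then $K^S$ is independent of the rows $U_S$. Also $0\preceq K\preceq K^S\preceq W$, and $K^S-K$ has rank at most $|S|$. The Schur complement formula reads
$$(R_{SS})^{-1}=U_SK^SU_S^\top.\tag{5}$$

Row $i$ of $RV$ is the dual basis vector to $V_i$, namely $R_{ii}V_i\Pi^{\{i\}}$. Since $\|K^S\|_F\le\|W\|_F\prec\sqrt n$, (HW) gives
$$Y_{ii}=R_{ii}\,U_iK^{\{i\}}PU_i^\top=R_{ii}\Big(\tfrac1n\operatorname{tr}(KP)+O_\prec(n^{-1/2})\Big).\tag{6}$$
For $S=\{i,j\}$, (HW) also gives $U_iK^SU_j^\top\prec n^{-1/2}$. Inverting the $2\times2$ matrix in (5) yields $R_{ij}\prec n^{-1/2}$.

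**Step 3: The diagonal.** In Steps 3 and 4, $\simeq$ means equality up to $O_\prec(n^{-1/2})$. Let $\chi=\operatorname{tr}R/n$. Taking $s=t$ in (6), so that $Y=I$, shows that $R_{ii}\simeq\chi$ and $\chi\operatorname{tr}K/n\simeq1$.

By (HW) and (4), $u_r^\top R^{(r)}u_r\simeq\chi$. With $w=w_{t-r+1}$, it follows that
$$K_{rr}=w(1-w\,u_r^\top Ru_r)=\frac{w}{1+w\,u_r^\top R^{(r)}u_r}=\frac{w}{1+w\chi}+O_\prec(wn^{-1/2}).$$
Comparing the sum with an integral,
$$1\simeq\frac1n\sum_{j\ge1}\frac{w_j\chi}{1+w_j\chi}\simeq\frac{\ln(1+a\chi)}{\lambda}.$$
Since $1+a=e^\lambda$, we get $\chi\simeq1$ and $\operatorname{tr}K/n\simeq1$. Summing only over $j>k$ gives $\operatorname{tr}(KP)/n\simeq\alpha_k$. Hence $Y_{ii}\simeq\alpha_k$ by (6).

**Step 4: Second moments.** Let $\chi_2=\operatorname{tr}R^2/n$. By (4) and (HW), $\|Ru_r\|_2^2\simeq\chi_2/(1+w)^2$. Therefore
$$\tfrac1n\operatorname{tr}(RY)=\frac1n\sum_{r\le s}w_{t-r+1}\|Ru_r\|_2^2\simeq\frac{\chi_2}{n}\sum_{j>k}\frac{w_j}{(1+w_j)^2}\simeq\frac{\chi_2\,p_k}{\lambda}.$$
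At $k=0$ the left side is $\chi\simeq1$, and $p_0=\eta$. Thus $\chi_2\simeq\lambda/\eta$, which proves the remaining claims. ∎

## Appendix B: Proof of Theorem 4

**Step 1: Margins.** For $t-m<\mu\le t$, pattern $\mu$ has weight at least $w_m\ge\frac12\ln^4n$. By Hoeffding's inequality, with probability at least $1-e^{-c\ln^2n}$, all these patterns satisfy $\|R_t^{(\mu)}\xi_\mu\|_\infty\le\|R_t^{(\mu)}\|\ln n$. Lemma 7 and (4) then give
$$\|R_t\xi_\mu\|_\infty=O(\lambda^2/\ln^3n)=o(1).$$
For $M$ as in the theorem and every $i$, it follows that
$$\xi_{\mu,i}\sum_{j\ne i}J_{ij}\xi_{\mu,j}=M_{ii}-\xi_{\mu,i}(M\xi_\mu)_i\ge\tfrac12.\tag{7}$$

**Step 2: A bound on $K^S$.** Consider all sets with $|S|\le2n/\lambda^3$. There are $\exp(O(n\lambda^{-3}\ln\lambda))$ of them. By definition, $\|K^S\|$ is the maximum of $\|z\|_2^2$ over $z=W^{1/2}v$ with $\|v\|_2\le1$ and $U_{S^c}z=0$.

Call the last $\lfloor n-n/\lambda\rfloor$ patterns new and the others old. Old weights are $O(1)$, so $\|z_{\rm old}\|_2=O(1)$. The block bound in Step 1 of Lemma 7 gives $\|U_{\rm old}z_{\rm old}\|_2\le\|V_{\rm old}\|=O(1)$. Hence $\|U_{S^c,\rm new}z_{\rm new}\|_2=O(1)$.

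The matrix $U_{S^c,\rm new}$ has at least $n/(2\lambda)$ more rows than columns. By (SV), its smallest singular value is at least $c/\lambda$, except with probability $e^{-cn/\lambda}$. A union bound shows that, with overwhelming probability, every such $S$ satisfies
$$\|K^S\|=O(\lambda^2),\qquad\operatorname{tr}K^S=\operatorname{tr}K+O(|S|\lambda^2)=n(1+O(1/\lambda)).\tag{8}$$

**Step 3: Small blocks.** Condition on the rows outside $S$, and suppose $K^S$ has the norm and trace in (8). Then $\|K^S\|_F^2=O(\lambda^2n)$.

For a unit vector $x\in\mathbb R^S$, the entries of $\sqrt n\,U_S^\top x$ meet the assumptions of (HW). So $x^\top U_SK^SU_S^\top x$ is within $1/100$ of $\operatorname{tr}K^S/n$, except with probability $2e^{-cn/\lambda^2}$. Take a union bound over $S$ and over a $\frac14$-net of size $9^{|S|}$. By (5), with overwhelming probability, $\|(R_t)_{SS}-I\|\le1/20$ for all such $S$. Consequently
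$$\|J_{SS}\|\le2\|M_{SS}-I\|\le\tfrac18.\tag{9}$$

**Step 4: Contraction.** We use an error-counting argument of the kind in Komlós and Paturi (1988). Let a state differ from $\xi=\xi_\mu$ on a set $E$ with $|E|\le n/\lambda^3$, and let $E'$ be the error set after one step. If $E$ is empty, so is $E'$, by (7).

Otherwise, let $\xi_E$ equal $\xi$ on $E$ and zero elsewhere. By (7), every $i\in E'$ has $|(J\xi_E)_i|\ge1/4$. Choose $E''\subseteq E'$ of size $\min(|E'|,|E|)$. Applying (9) to $E\cup E''$ gives
$$\tfrac14\sqrt{|E''|}\le\tfrac18\sqrt{|E|}.$$
Thus $|E''|\le|E|/4$, which forces $E''=E'$. ∎

## Appendix C: The Linear Response

### C.1 Reduction to two deterministic kernels

Define $\mathcal H=\mathcal H_{t,s}$ by $\mathcal H_{ij}=(R_t)_{ij}Y_{ji}$. Then $\mathcal Hv$ is the diagonal of $R_t\operatorname{Diag}(v)Y$.

**Lemma 8.** With $k=t-s$, simultaneously for all $v\in\mathbb R^n$:

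- (a) $\|\mathcal Hv\|_\infty\prec\gamma^k\|v\|_\infty$;
- (b) $\|\mathcal Hv-\alpha_kv\|_\infty\prec\|v\|_{\rm rms}$;
- (c) $\|\mathcal Hv-\alpha_kv-(\beta_k-\alpha_k)\bar v\mathbf 1\|_{\rm rms}\prec n^{-1/100}\|v\|_\infty$.

*Proof.* Part (a) follows from Cauchy–Schwarz and $\|Y\|\prec\gamma^k$. For (b), Lemma 7 gives $\mathcal H_{ii}-\alpha_k\prec n^{-1/2}$ and
$$\Big|\sum_{j\ne i}\mathcal H_{ij}v_j\Big|\le\max_{j\ne i}|(R_t)_{ij}|\,\|Y\|\,\|v\|_2\prec\|v\|_{\rm rms}.$$
For (c), we make a trace function convex on an operator-norm ball and apply (T). Meckes and Szarek (2012) use a related device.

**Step 1: Regularization.** Let $L=n^{1/100}$ and $\tilde R=(VV^\top+L^{-2}I)^{-1}$. For $\sigma,\sigma'\in\{\pm1\}^n$, put
$$\Psi_{\sigma,\sigma'}(V)=\operatorname{tr}\big(\operatorname{Diag}(\sigma)\,\tilde R\operatorname{Diag}(\sigma')\,VPV^\top\tilde R\big).$$
Since $\|\tilde R-R_t\|\prec L^{-2}$, we have $\Psi_{\sigma,\sigma'}(V)=\sigma^\top\mathcal H\sigma'+O_\prec(n^{1-1/50})$, simultaneously for all sign vectors.

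**Step 2: Convexity.** Regard $V$ as a real matrix in the convex set $\|V\|\le L$. We always have $\|\tilde R\|\le L^2$. Differentiating in a direction $Z$ replaces a factor $V$ by $Z$, or a factor $\tilde R$ by $-\tilde R(ZV^\top+VZ^\top)\tilde R$. Hence
$$|d\Psi(Z)|=O(L^9\sqrt n\,\|Z\|_F),\qquad|d^2\Psi(Z,Z)|=O(L^{12}\|Z\|_F^2).$$
For a large constant $c_1$, the function $\Psi+c_1L^{12}\|V\|_F^2$ is therefore convex and $O(L^{13}\sqrt n)$-Lipschitz on this set. The supremum of its tangent planes extends it to all $V$ with both properties.

Each entry of the actual matrix $V$ is a sign times a constant at most $\sqrt{a/n}$. So the extension is a convex $O(L^{14})$-Lipschitz function of the signs. By (T), it is within $n^{3/4}$ of its median, except with probability $4\exp(-cn^{1.22})$. This permits a union bound over all $4^n$ pairs $(\sigma,\sigma')$.

**Step 3: Symmetry.** Applying the same permutation to $\sigma$ and $\sigma'$ does not change the median. The added term does not depend on them, and $\|V\|\le L$ is overwhelming. Let $\bar{\mathcal H}$ be the average of $\mathcal H$ over simultaneous permutations of rows and columns. Steps 1 and 2 give
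$$\max_{\sigma,\sigma'}|\sigma^\top(\mathcal H-\bar{\mathcal H})\sigma'|\prec n^{1-1/50}.$$
Thus $y=(\mathcal H-\bar{\mathcal H})v$ satisfies $\|y\|_1\prec n^{1-1/50}\|v\|_\infty$. By (a), it also satisfies $\|y\|_\infty\prec\|v\|_\infty$. Together these give $\|y\|_{\rm rms}\prec n^{-1/100}\|v\|_\infty$.

Finally, $\bar{\mathcal H}$ is a combination of $I$ and $\mathbf 1\mathbf 1^\top$ with the same trace and entry sum as $\mathcal H$. That entry sum is $\operatorname{tr}(R_tY)$. By Lemma 7,
$$\bar{\mathcal H}=\alpha_kI+(\beta_k-\alpha_k)\mathbf 1\mathbf 1^\top/n+O_\prec(n^{-1/2}).\qquad∎$$

### C.2 Stability of decreasing kernels

The next lemma is a quantitative form of the Eneström–Kakeya argument.

**Lemma 9.** Let $0<\rho<1$, $0\le\Lambda_{k+1}\le\rho\Lambda_k$ and $\Lambda_0\le\rho n$. Suppose that, in a normed space,
$$y_t+\frac1n\sum_{s=1}^t\Lambda_{t-s}\,y_{s-1}=f_t\qquad(0\le t\le t_0).$$
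Then
$$\max_t\|y_t\|\le\Big(1+\frac{\Lambda_0}{n(1-\rho)}\Big)\max_t\|f_t\|.$$

*Proof.* Put $q_0=1$ and $q_j=\Lambda_{j-1}\rho^{-j}/n$. This sequence is nonnegative and nonincreasing. In formal power series, the equation reads $q(\rho z)y(z)=f(z)$ up to order $t_0$.

Write $1/q(z)=\sum_jr_jz^j$. The partial sums of the $r_j$ are the coefficients of
$$\frac1{(1-z)q(z)}=\frac1{1-\sum_{j\ge1}(q_{j-1}-q_j)z^j}.$$
They lie in $[0,1]$ by induction, because the differences $q_{j-1}-q_j$ are nonnegative and sum to at most $1$. So every sum of consecutive $r_j$ lies in $[-1,1]$.

For $j\ge1$ we have $r_j=-\sum_{i=1}^jq_ir_{j-i}$, and Abel's inequality gives $|r_j|\le q_1$. The claim follows from $y_t=\sum_{j\le t}r_j\rho^jf_{t-j}$. ∎

We apply the lemma to the kernels $H$ and $G$ defined by
$$H_k=2\kappa\alpha_k,\qquad g_k=\frac\kappa\eta\,p_k(1-p_k),\qquad G_k=2\kappa\beta_k+g_k=\frac\kappa\eta\,p_k(3-p_k).$$
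As functions of $w\in(0,a]$, with $p=w/(1+w)$, they satisfy
$$\frac{d\ln H}{d\ln w}=\frac{p}{\ln(1+w)}\ge\frac1{1+w},\qquad\frac{d\ln G}{d\ln w}=\frac{(1-p)(3-2p)}{3-p}\ge\frac1{2(1+w)}.$$
Now $1+w\le e^\lambda$, and $\ln w_k$ falls by $\lambda/n$ per step. Both kernels therefore meet the assumptions of Lemma 9 with $\rho=\exp(-\lambda e^{-\lambda}/(2n))$. For both, **the amplification factor is $n^{o(1)}$, whatever the value of $t_0$.**

## Appendix D: Proof of Theorem 5

Set
$$\delta=n^{-1/2+1/200},\qquad\omega=n^{-1/100}\delta=n^{-1/2-1/200}.$$
Let $\phi_t$ and $\phi_t^\circ$ be the diagonals of $M_t-I$ and $R_t-I$, and let $\Phi_t=\operatorname{Diag}(\phi_t)$. Lemma 7 gives $\|\phi_t^\circ\|_\infty\prec n^{-1/2}$. Sums over $s$ run from $1$ to $t$.

### D.1 The operator-norm bound

Let $\tau$ be the first time at which $\|M_t-R_t\|>\delta$, and let $t_0=\min(\tau,T)$. In this subsection, $t\le t_0$.

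**Step 1: An exact recursion for the inverse.** For $t<\tau$, Lemma 7 shows that $M_t$ is invertible with overwhelming probability. It also shows that $F_t=M_t^{-1}-C_t$ and $\Phi_t$ are $O_\prec(\delta)$.

The event $\{t\le\tau\}$ and the matrix $M_{t-1}$ are independent of $u_t$. So (HW) gives
$$\zeta_t:=u_t^\top M_{t-1}u_t-\tfrac1n\operatorname{tr}M_{t-1}\prec n^{-1/2}.$$
The function $x\mapsto\eta/(1-\eta x)$ has value $a$ and derivative $a^2$ at $x=1$. Hence
$$b_t:=\frac{\eta}{1-\eta\,u_t^\top M_{t-1}u_t}-a=a^2(\bar\phi_{t-1}+\zeta_t)+O_\prec(\delta^2).\tag{10}$$
Applying Sherman–Morrison to (1) yields the identity
$$M_t^{-1}=e^{\kappa\Phi_{t-1}/n}\big(C_t+\gamma F_{t-1}+\gamma b_tu_tu_t^\top\big)e^{\kappa\Phi_{t-1}/n}.$$

**Step 2: Linearization.** Expanding the exponentials,
$$F_t=\gamma F_{t-1}+\gamma b_tu_tu_t^\top+\frac\kappa n(\Phi_{t-1}C_t+C_t\Phi_{t-1})+O_\prec(\delta^2/n).$$
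Since $F_0=0$ and $\sum_k\gamma^k\le n$, we obtain $F_t=A_t+B_t+O_\prec(\delta^2)$, where
$$A_t=\frac\kappa n\sum_s\gamma^{t-s}(\Phi_{s-1}C_s+C_s\Phi_{s-1}),\qquad B_t=\sum_s\gamma^{t-s+1}b_su_su_s^\top .$$
These matrices satisfy
$$\|A_t\|\prec\max_{s<t}\|\phi_s\|_\infty,\qquad\|B_t\|\le\frac{\|C_t\|}{a}\max_{s\le t}|b_s|.\tag{11}$$
Both are $O_\prec(\delta)$, even at $t=\tau$. Therefore
$$M_t=R_t-R_t(A_t+B_t)R_t+O_\prec(\delta^2).\tag{12}$$
Let $\psi_t$ be the diagonal of $R_tB_tR_t$. Taking diagonals in (12) gives, in the maximum norm,
$$\phi_t+\frac{2\kappa}n\sum_s\mathcal H_{t,s}\phi_{s-1}=\phi_t^\circ-\psi_t+O_\prec(\delta^2).\tag{13}$$

**Step 3: Deterministic kernels.** Terms with $t-s>n\ln n$ contribute $O_\prec(n^{-\lambda})$ to the sums below, by Lemma 8(a) and because $\alpha_k,\beta_k\prec\gamma^k$. Apply Lemma 8(c) to the other terms of (13). In the rms norm,
$$\phi_t+\frac1n\sum_sH_{t-s}\phi_{s-1}=\phi_t^\circ-\psi_t-\frac{2\kappa}n\sum_s(\beta_{t-s}-\alpha_{t-s})\bar\phi_{s-1}\mathbf 1+O_\prec(\omega).\tag{14}$$
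By (10), Lemma 7 and $\kappa=a\lambda$,
$$\bar\psi_t=\frac1n\sum_s\gamma^{t-s+1}b_s\|R_tu_s\|_2^2=\frac1n\sum_sg_{t-s}(\bar\phi_{s-1}+\zeta_s)+O_\prec(\delta^2).$$
Here we also used $g_{k+1}-g_k\prec\gamma^k/n$. Averaging (14) over the neurons now gives the closed scalar equation
$$\bar\phi_t+\frac1n\sum_sG_{t-s}\bar\phi_{s-1}=\bar\phi_t^\circ-\frac1n\sum_sg_{t-s}\zeta_s+O_\prec(\omega).\tag{15}$$

**Step 4: Closing the bound.** We apply Lemma 9 three times.

1. The right side of (15) is $O_\prec(n^{-1/2})$, so $\bar\phi_t\prec n^{-1/2}$. By (10) and (11), the same bound holds for $b_t$, $\|B_t\|$ and $\|\psi_t\|_\infty$.
2. The right side of (14) is now $O_\prec(n^{-1/2})$ in the rms norm. Hence $\|\phi_t\|_{\rm rms}\prec n^{-1/2}$.
3. By (13) and Lemma 8(b), the left side of (14) is now $O_\prec(n^{-1/2})$ in the maximum norm. Hence $\|\phi_t\|_\infty\prec n^{-1/2}$.

By (11) and (12), $\|M_t-R_t\|\prec n^{-1/2}$ for all $t\le t_0$. In particular, $\|M_{t_0}-R_{t_0}\|\le\delta$ is overwhelming, and so is $\tau>T$. This proves the first estimate. It also shows that (10)–(15) hold for all $t\le T$.

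### D.2 The coordinatewise bound

Fix $\mu\ge1$ and write $u=u_\mu$. Replace $\xi_\mu$ by an independent copy, and mark the resulting quantities with primes. They are independent of $u$, and they satisfy (10)–(15) with the same deterministic kernels.

**Step 1: Resampling barely changes the gains.** By (4), $R_t-R_t'$ has rank at most two and norm $O_\prec(1)$. Its diagonal entries are $O_\prec(1/n)$, by Hoeffding's inequality. Together with Section D.1, this gives $\|M_t-M_t'\|_F\prec1$.

For $s>\mu$, the vector $u_s$ is independent of $M_{s-1}-M'_{s-1}$, so (HW) gives $\zeta_s-\zeta_s'\prec1/n$. This difference vanishes for $s<\mu$ and is $O_\prec(n^{-1/2})$ for $s=\mu$. Subtract the two copies of (15), and apply Lemma 9 and (10):
$$\bar\phi_t-\bar\phi_t'\prec\omega,\qquad b_s-b_s'\prec\omega\quad(s\ne\mu).\tag{16}$$

Thus $B_t-B_t'$ is $O_\prec(\omega)$, apart from a term of rank at most two and norm $O_\prec(n^{-1/2})$. It follows that
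$$\|R_tB_tR_t-R_t'B_t'R_t'\|_F\prec\sqrt n\,\omega,$$
and so $\|\psi_t-\psi_t'\|_{\rm rms}\prec\omega$. Subtracting the two copies of (14) and applying Lemma 9 gives
$$\|\phi_t-\phi_t'\|_{\rm rms}\prec\omega.\tag{17}$$

**Step 2: Regular matrices.** Call a matrix *regular* if it has the form
$$X=X_0+\sum_l\theta_l\,X_l\,uu^\top Z_l$$
with $O(1)$ terms. Here $X_0,X_l,Z_l$ must be independent of $u$ with norm $O_\prec(1)$, while the scalars $\theta_l\prec1$ may depend on $u$.

Products of boundedly many regular matrices are regular. The matrices $C_s$ are regular, and so is $R_t$, by (4). Applying Hoeffding's inequality to $X_0u$ and $X_lu$ shows that every regular $X$ satisfies
$$\|Xu\|_\infty\prec n^{-1/2}.\tag{18}$$

**Step 3: The term $B_t$.** By (16),
$$B_t=\sum_{s\ne\mu}\gamma^{t-s+1}b_s'u_su_s^\top+\gamma^{t-\mu+1}b_\mu uu^\top+O_\prec(\omega).$$
The first two terms together form $n^{-1/2}$ times a regular matrix. By (18),
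$$\|R_tB_tR_tu\|_\infty\prec n^{-1}+\omega .$$

**Step 4: The term $A_t$.** The vector $R_tA_tR_tu$ is a sum, with total weight $O(\kappa)$, of vectors $X\Phi_{s-1}Zu$ with $X$ and $Z$ regular.

The matrix $\sqrt n\,\Phi'_{s-1}$ is regular, so (18) gives $\|X\Phi'_{s-1}Zu\|_\infty\prec n^{-1}$. By (17) and (18),
$$\|X(\Phi_{s-1}-\Phi'_{s-1})Zu\|_\infty\le\|X\|\,\|\phi_{s-1}-\phi'_{s-1}\|_2\,\|Zu\|_\infty\prec\omega .$$
Hence $\|R_tA_tR_tu\|_\infty\prec\omega$.

**Step 5: Conclusion.** Insert Steps 3 and 4 into (12). Since $\delta^2\le\omega$ and $\xi_\mu=\sqrt n\,u$,
$$\boxed{\ \|(M_t-R_t)\xi_\mu\|_\infty\prec\sqrt n\,\omega=n^{-1/200}.\ }$$
This completes the proof of Theorem 5, and with it the proof of Theorem 3. ∎
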